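\documentclass{scrartcl}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}

\title{Anchored Adversarial Regret Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Exact Price of Adaptation in Downstream Decisions}

\begin{document}
\maketitle

\begin{abstract}
The error margin of a prediction often depends on an unknown hardness parameter, such as a moment bound or a corruption level. \citet{kvp} extend Lepskii's adaptation method to decisions based on such predictions. Their guarantee has three losses: an overhead factor with no a priori bound, a failure probability $\delta$ divided by the size of a grid, and a hardness rounded up to that grid. We introduce an anchored formulation. On their grid it gives the same guarantee with an overhead that is never larger and can be smaller by an arbitrary factor. With other anchors it removes the rounding and the dependence on the grid size. When worst-case costs grow at most linearly in the radius, we bound the overhead explicitly. We prove that optimizing the anchors gives the exact minimax overhead among all deterministic rules based on the predictions. For the usual heavy-tail and corruption margins, this overhead lies between $\sqrt{6\rho}$ and $4.5\sqrt\rho$ against the oracle at level $\delta/2$, where $\rho$ is the ratio of the largest to the smallest margin. We also find the sharp bound for convex problems on a grid.
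\end{abstract}

\section{Introduction}

We study the decision problem
\begin{equation}\label{eq:problem}
  \min_{x\in X} f(x,p^\star)
\end{equation}
when the parameter $p^\star\in P$ is seen only through predictions. Throughout, $X$ is a compact metric space and $f:X\times P\to[0,\infty]$ is lower semicontinuous in $x$. Errors are measured by a distance function $d$ with $d(p,p)=0$, and $B[\bar p,r]:=\{p\in P: d(\bar p,p)\le r\}$. A decision maker who knows the error margin can optimize against the worst case in such a ball. We ask how much more she must pay when she does not know it.

\subsection{From Adaptive Predictions to Adaptive Decisions}

\paragraph{Predictions.}
Let $K\subset\R$ be a set of hardness values with minimum $\kappa_{\min}$ and maximum $\kappa_{\max}$. Let $H\subseteq[0,1]$ be a closed set of available failure probabilities, which we call levels. Each pair $(\eta,\kappa)\in H\times K$ has a prediction $\hat p(\eta,\kappa)\in P$ and a known margin $\gamma(\eta,\kappa)\in(0,\infty]$. The margin is nondecreasing in $\kappa$, and is nonincreasing and lower semicontinuous in $\eta$. Write $B_{\eta,\kappa}:=B[\hat p(\eta,\kappa),\gamma(\eta,\kappa)]$. A \emph{model of hardness $\kappa$} consists of a parameter $p^\star$ and a joint law of the predictions such that
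\begin{equation}\label{eq:model}
  \Prob[\,p^\star\notin B_{\eta,\kappa'}\,]\le\eta\qquad\forall\eta\in H,\ \forall\kappa'\in K\text{ with }\kappa'\ge\kappa .
\end{equation}
The predictions may be arbitrarily dependent, and those with $\kappa'<\kappa$ are unrestricted. This is the hypothesis used by \citet[Section 4.2]{kvp}. Their two motivating examples, an unknown moment bound and an unknown corruption level in a sample of size $N$, have margins of the form
\begin{equation}\label{eq:margins}
  \gamma(\eta,\kappa)=b\,\kappa\Big(\frac{\log(2/\eta)}{N}\Big)^{(a-1)/a}
  \qquad\text{and}\qquad
  \gamma(\eta,\kappa)=b\,\sigma\Big(\sqrt\kappa+\sqrt{\frac{\log(2/\eta)}{N}}\Big)
\end{equation}
with constants $b,\sigma>0$. In the first case we take $a\in(1,2]$ and $\kappa_{\min}>0$. Both margins are infinite at $\eta=0$.

\paragraph{Oracle Decisions.}
An oracle who knows $\kappa$ can guarantee, with probability $1-\eta$, the cost
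\[
  v(\eta,\kappa):=\min_{x\in X}\ \sup_{p\in B_{\eta,\kappa}}f(x,p).
\]
We fix $\delta\in(0,1)$ and an oracle level $\eta_0\in H\cap(0,\delta]$, and abbreviate
\[
  v(\kappa):=v(\eta_0,\kappa),\qquad r(\kappa):=\gamma(\eta_0,\kappa),\qquad r_{\min}:=r(\kappa_{\min}),\qquad \rho:=r(\kappa_{\max})/r_{\min}.
\]
We assume that these quantities are finite and that $\rho>1$.

\paragraph{Adaptive Decisions.}
A \emph{rule} is a deterministic map from the array of all predictions to a decision $\hat x\in X$. It may use the problem data and the margins, but not the hardness. We call it \emph{$C$-adaptive} if, for every $\kappa\in K$ and every model of hardness $\kappa$,
\begin{equation}\label{eq:adaptive}
  \Prob[\,f(\hat x,p^\star)\le C\,v(\kappa)\,]\ge1-\delta .
\end{equation}
Such statements mean that the inequality holds on a measurable event of the given probability. We refer to $C$ as the \emph{overhead}.

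\subsection{Literature Review}

Adaptation by comparing confidence regions goes back to \citet{lepskii}. \citet{jain} formulate it for black-box estimators in a metric space and show that the resulting factor two is optimal. \citet{catoni} spreads the failure probability unevenly over the candidate values, an idea we use as well. These works concern the estimation error rather than a downstream cost.

The closest result is Theorem 2 of \citet{kvp}, recalled in Section~\ref{sec:grid}. It applies to any downstream cost, but its overhead is bounded in advance only when the cost is the estimation error itself. Our formulation is a modification of theirs.

Robust optimization with an uncertainty set of unknown size is studied by \citet{cg1,cg2}, who compute families of solutions and solutions with good average performance. \citet{alghouass} obtain constant ratios simultaneously for all uncertainty budgets in scheduling on identical machines. In these works the uncertainty sets are given in advance, whereas our balls have different random centers and may miss $p^\star$. The spacing of anchors in Corollary~\ref{cor:single} and its exponent are familiar from batched bandits \citep{perchet}. Our lower bounds use the classical device of indistinguishable models and the classical duality between shortest paths and potentials.

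\subsection{Contributions}

\begin{itemize}
\item We strengthen Theorem 2 of \citet{kvp} for arbitrary costs (Theorem~\ref{thm:main}). On their grid our overhead is never larger than theirs, and it can equal one when theirs is arbitrarily large. Under a growth condition it has an explicit a priori bound.
\item We show that this bound, optimized over the anchors, is the exact minimax overhead (Theorem~\ref{thm:lower}). For convex problems it is optimal within a factor two.
\item For the margins \eqref{eq:margins} and $\delta\le1/2$, the growth condition lets us replace their cost bound by
\[
  4.5\sqrt\rho\ v(\delta/2,\kappa)
\]
(Corollary~\ref{cor:doubling}), which involves no grid and no unknown constant. If only the level $\delta/(m+1)$ is available, the minimax overhead is of order $\rho^{1/(2-2^{1-m})}$ (Corollary~\ref{cor:single}).
\item For convex problems on a grid we find the best overhead bound that depends on $\rho$ alone (Theorem~\ref{thm:convex}).
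\end{itemize}

\section{Adversarial Regret on a Grid}\label{sec:grid}

Take a grid $\kappa_0<\dots<\kappa_J$, let $\eta_0=\delta/(J+1)$, and put $P_j:=\bigcap_{i\ge j}B_{\eta_0,\kappa_i}$. Globalized adversarial regret optimization (GARO) selects $(x_{garo},\alpha_{garo})$ by minimizing $\alpha\ge0$ subject to $x\in X$ and
\begin{equation}\label{eq:garo}
  \sup_{p\in P_j}f(x,p)\le(1+\alpha)\min_{x'\in X}\sup_{p\in P_j}f(x',p)\qquad\text{for all $j$ with }P_j\neq\emptyset .
\end{equation}
Let $\kappa^\star$ be the first grid point at or above the true hardness. Theorem 2 of \citet{kvp}, together with their union bound, states that
\begin{equation}\label{eq:old}
  \Prob\big[\,f(x_{garo},p^\star)\le(1+\alpha_{garo})\,v(\delta/(J+1),\kappa^\star)\,\big]\ge1-\delta .
\end{equation}
The constraints \eqref{eq:garo} compare with the optimum over an intersection. That optimum may be far below the oracle cost, and pursuing it can lead to very poor decisions.

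\begin{example}\label{ex:bad}
Let $J=1$, with any margins $r_0<r_1$, and let $0<\varepsilon\le r_0/r_1$. Take $X=[0,1]$, the Euclidean half plane $P=\R\times\R_+$, and
\[
  f(x,p)=1-x+x\big(\varepsilon+(\varepsilon^{-1}-\varepsilon)\,p_2/r_1\big).
\]
Let the two predictions be $(-r_0,0)$ and $(r_1,0)$. Both oracle costs equal one, and $P_0$ contains only the origin. The constraints \eqref{eq:garo} become
\[
  (1-x)/\varepsilon+x\le1+\alpha,\qquad 1-x+x/\varepsilon\le1+\alpha .
\]
Hence $x_{garo}=1/2$ and $1+\alpha_{garo}=(1+1/\varepsilon)/2$. The parameter $p^\star=(r_1,r_1)$ gives a model of hardness $\kappa_1$ in which $x_{garo}$ pays exactly this multiple of the oracle cost. The decision $x=0$ matches the oracle cost at both grid points.
\end{example}

Thus the overhead in \eqref{eq:old} is unbounded even for biaffine costs and a fixed $\rho$. Contrary to a remark after their Theorem 2, it is also not the smallest overhead attainable against the oracle.

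\section{Robust Decisions with Anchored Predictions}\label{sec:anchor}

We make two changes to \eqref{eq:garo}. We compare directly with the oracle cost. We also intersect each ball with only a few designated balls, so that the others consume no failure probability.

A family of \emph{anchors} $\A$ consists of pairs $(\eta_i,\kappa_i)\in H\times K$, $i=1,\dots,m$, with
\[
  \kappa_0:=\kappa_{\min}<\kappa_1<\dots<\kappa_m=\kappa_{\max},\qquad \eta_0+\eta_1+\dots+\eta_m\le\delta .
\]
For $\kappa\in K$ define
\[
  Q_\kappa:=B_{\eta_0,\kappa}\cap\bigcap_{i\ge1:\ \kappa_i\ge\kappa}B_{\eta_i,\kappa_i}.
\]
These sets need not be nested and may be empty. The anchored formulation is
\begin{equation}\label{eq:agaro}\tag{A-GARO}
  \begin{array}{rl}
    \displaystyle\min_{x\in X,\ \alpha\ge0}&\alpha\\
    \text{s.t.}&f(x,p)\le(1+\alpha)\,v(\kappa)\qquad\forall\kappa\in K,\ \forall p\in Q_\kappa .
  \end{array}
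\end{equation}
Its feasible set is closed and $X$ is compact, so a minimizer $(\hat x,\hat\alpha)$ exists whenever it is feasible. Otherwise we set $\hat\alpha=\infty$ and regard the guarantee below as void. By \emph{grid anchors} we mean the case $K=\{\kappa_0,\dots,\kappa_J\}$, $m=J$ and $\eta_0=\dots=\eta_J=\delta/(J+1)$.

An a priori bound needs some control of the cost outside a ball.

\begin{assumption}\label{ass:growth}
The distance $d$ is a metric. For all $x\in X$ and $\bar p\in P$, the function $r\mapsto r^{-1}\sup_{p\in B[\bar p,r]}f(x,p)$ is nonincreasing on $(0,\infty)$.
\end{assumption}

\begin{example}\label{ex:concave}
Let $P$ be convex, let the metric $d(\bar p,\cdot)$ be convex, and let $f$ be concave in $p$. For $\lambda\ge1$ and $p\in B[\bar p,\lambda r]$, the point $p'=\bar p+(p-\bar p)/\lambda$ lies in $B[\bar p,r]$. Since $f\ge0$, we have $f(x,p')\ge f(x,p)/\lambda$, and Assumption~\ref{ass:growth} follows. This covers nonnegative linear costs under any norm, including combinatorial problems. It also covers expected nonnegative losses under the $1$-Wasserstein or total variation distance. The assumption holds as well whenever the worst-case cost is affine in $r$, as in robust regression or estimation in a normed space.
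\end{example}

For $\kappa\in(\kappa_{i-1},\kappa_i]$ let $R(\kappa):=\gamma(\eta_i,\kappa_i)$ be the radius of the next anchor. Define
\begin{equation}\label{eq:price}
  \Phi(R,\kappa):=\sqrt{\Big(1+\frac{2R}{r_{\min}}\Big)\Big(1+\frac{2R}{r(\kappa)}\Big)},\qquad
  C(\A):=\sup_{\kappa\in K\setminus\{\kappa_{\min}\}}\Phi(R(\kappa),\kappa).
\end{equation}
The number $C(\A)$ depends only on the anchors and the margins.

\begin{theorem}\label{thm:main}
Let $(\hat x,\hat\alpha)$ solve \eqref{eq:agaro} with anchors $\A$.
\begin{enumerate}[(i)]
\item For every $\kappa\in K$ and every model of hardness $\kappa$,
\[
  \Prob\big[\,f(\hat x,p^\star)\le(1+\hat\alpha)\,v(\eta_0,\kappa)\,\big]\ge1-\delta .
\]
\item For grid anchors, $\hat\alpha\le\alpha_{garo}$ for every realization of the predictions.
\item Under Assumption~\ref{ass:growth}, $1+\hat\alpha\le C(\A)$ for every realization. In particular, $\hat x$ is $C(\A)$-adaptive.
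\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:model}, we have $\Prob[p^\star\notin Q_\kappa]\le\eta_0+\dots+\eta_m\le\delta$. When $p^\star\in Q_\kappa$, the claimed inequality is a constraint of \eqref{eq:agaro}.

(ii) Here $Q_{\kappa_j}=P_j\subseteq B_{\eta_0,\kappa_j}$. The minimum in \eqref{eq:garo} is therefore at most $v(\kappa_j)$, so $(x_{garo},\alpha_{garo})$ is feasible in \eqref{eq:agaro}.

(iii) We may assume that $C:=C(\A)$ is finite and that $T:=\{\kappa\in K:Q_\kappa\ne\emptyset\}$ is nonempty. Since $C>1$, there is a unique $F(\kappa)>0$ with
\begin{equation}\label{eq:F}
  \Phi(F(\kappa),\kappa)=C .
\end{equation}
The function $\Phi$ is increasing in $R$ and nonincreasing in $\kappa$. Hence $F$ is nondecreasing, and $R(\kappa)\le F(\kappa)$ for $\kappa>\kappa_{\min}$. Put $h(\kappa):=1+2F(\kappa)/r_{\min}$. Then
\begin{equation}\label{eq:h}
  h(\kappa)\ge h(\kappa_{\min})=C,\qquad 1+2F(\kappa)/r(\kappa)=C^2/h(\kappa).
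\end{equation}

Let $s,t\in T$, $p\in Q_s$ and $u:=\max(s,t)$. If $u>\kappa_{\min}$, then $Q_s$ and $Q_t$ lie in a common anchor ball of radius $R(u)$. Passing through any point of $Q_t$ gives
\[
  d(\hat p(\eta_0,t),p)\le r(t)+2F(u).
\]
This also holds if $u=\kappa_{\min}$, as then $s=t$. Let $x_t$ attain the oracle cost $v(t)$. Assumption~\ref{ass:growth} yields
\[
  f(x_t,p)\le\big(1+2F(u)/r(t)\big)\,v(t).
\]
If $s\le t$, then by \eqref{eq:h} the factor on the right equals $C^2/h(t)\le Ch(s)/h(t)$. If $s>t$, we use that $R\mapsto(1+2R/r(t))/(1+2R/r_{\min})$ is nonincreasing to get
\[
  \frac{1+2F(s)/r(t)}{h(s)}\le\frac{1+2F(t)/r(t)}{h(t)}=\frac{C^2}{h(t)^2}\le\frac C{h(t)} .
\]
In both cases,
\begin{equation}\label{eq:potential}
  f(x_t,p)\le C\,h(s)\,\frac{v(t)}{h(t)} .
\end{equation}
Choose $t_1,t_2,\dots\in T$ with $v(t_n)/h(t_n)\to\inf_Tv/h$, and let $\bar x$ be a cluster point of $x_{t_n}$. By lower semicontinuity and \eqref{eq:potential}, we have $f(\bar x,p)\le Ch(s)\inf_Tv/h\le Cv(s)$ for all $s\in T$ and $p\in Q_s$. Thus $(\bar x,C-1)$ is feasible.
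\end{proof}

A model of hardness $\kappa$ is also a model of hardness $\kappa^\star$. Parts (i) and (ii) therefore give the guarantee \eqref{eq:old} for $(\hat x,\hat\alpha)$, and in Example~\ref{ex:bad} we have $\hat\alpha=0$. They also preserve the bound $\alpha_{garo}\le1$ proved by \citet{kvp} for estimation.

Our second theorem shows that no deterministic rule improves on the best anchors. Define
\begin{equation}\label{eq:cstar}
  C^\star:=\inf_{\A}C(\A),
\end{equation}
with $C^\star=\infty$ if no family of anchors exists. We need the following continuity condition. It holds for both margins in \eqref{eq:margins}, and it implies that $r$ is continuous.

\begin{assumption}\label{ass:cont}
The set $K$ is an interval. For every $\lambda>1$ there is a partition $\kappa_{\min}=u_0<\dots<u_n=\kappa_{\max}$ with $\gamma(\eta,u_j)\le\lambda\gamma(\eta,u_{j-1})$ for all $j$ and all $\eta\in H$.
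\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:cont} hold and let $1\le C<C^\star$. There is a nonnegative bilinear cost, with $P$ a finite-dimensional nonnegative orthant under the maximum norm, such that
\begin{enumerate}[(i)]
\item no rule is $C$-adaptive when $X$ is the set of standard unit vectors, and
\item no rule is $(1+C)/2$-adaptive when $X$ is the probability simplex.
\end{enumerate}
Consequently, $C^\star$ is the infimum of the overheads attainable on every problem satisfying Assumption~\ref{ass:growth}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Finding anchors is a shortest path problem. If the shortest path is too long, its distance labels define a law of the predictions under which every rule fails too often.

Faster growth is handled by taking roots. If $f^{1/\nu}$ satisfies Assumption~\ref{ass:growth}, then Theorem~\ref{thm:main} applied to $f^{1/\nu}$ gives $1+\hat\alpha\le C(\A)^\nu$. Raising the cost in Theorem~\ref{thm:lower}(i) to the power $\nu$ shows that $(C^\star)^\nu$ is the exact overhead for this class. Letting $\nu\to\infty$ shows that no a priori bound is possible without a growth restriction.

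\section{Performance Guarantees Across Margin Regimes}

We now evaluate the overhead in three settings. In all remaining proofs we rescale distances so that $r_{\min}=1$.

\subsection{Doubling Margins}

When halving the level inflates the margin by a bounded factor, the divisor $J+1$ in \eqref{eq:old} can be replaced by two.

\begin{corollary}\label{cor:doubling}
Let Assumption~\ref{ass:cont} hold, with $H=[0,1]$ and $\eta_0=\delta/2$. Suppose there is $D>1$ with $\gamma(\eta/2,\kappa)\le D\gamma(\eta,\kappa)$ for all $\eta\le\delta$ and $\kappa\in K$. Then
\[
  \sqrt{3(1+2\rho)}\le C^\star\le3D^2\sqrt\rho .
\]
Under Assumption~\ref{ass:growth}, explicit anchors give, in every model of hardness $\kappa\in K$,
\[
  \Prob\big[\,f(\hat x,p^\star)\le3D^2\sqrt\rho\ v(\delta/2,\kappa)\,\big]\ge1-\delta .
\]
\end{corollary}

\begin{proof}
Every family of anchors has $\eta_m\le\eta_0$. Hence $R(\kappa_{\max})\ge\rho$, which gives the lower bound.

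For the upper bound, let $m$ be the least integer with $D^{2m}\ge\rho$. For $k=1,\dots,m$, place an anchor of level $2^{-k}\eta_0$ at a point where $r=\rho D^{2-2k}$, using $\kappa_{\max}$ for $k=1$. These levels sum to less than $\delta/2$. Anchor $k$ has radius at most $\rho D^{2-k}$, a number that is at least one. Every $\kappa$ for which it is the next anchor satisfies $r(\kappa)\ge\rho D^{-2k}$. For such $\kappa$,
\[
  \Phi(R(\kappa),\kappa)^2\le(1+2\rho D^{2-k})(1+2D^{2+k})\le9D^4\rho .
\]
Theorem~\ref{thm:main} gives the last claim.
\end{proof}

For the margins \eqref{eq:margins} and $\delta\le1/2$ we may take $D^2=3/2$, so that $\sqrt{6\rho}\le C^\star\le4.5\sqrt\rho$. If the predictions do not depend on $\eta$, then Assumption~\ref{ass:growth} gives $v(\delta/2,\kappa)\le Dv(\delta,\kappa)$. The overhead is then at most $3D^3\sqrt\rho$ against the oracle at level $\delta$ itself.

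Theorem~\ref{thm:lower} concerns deterministic rules that know only \eqref{eq:model}. The order $\sqrt\rho$ remains necessary for randomized procedures that see the raw data.

\begin{example}
Consider independent samples in the contamination model of \citet{huber}. The clean law has mean $p^\star\in P=\R_+$ and variance at most $\sigma^2$, and the corruption level lies in $K=[0,\epsilon]$. Use the second margin in \eqref{eq:margins} and let $\delta<1/3$. Put $\Delta=\sigma\sqrt\epsilon$ and $V=\sqrt{2r_{\min}\Delta}$, and let $f(x,p)=xp+(1-x)V$ on $X=[0,1]$.

Let each observation equal $\Delta$ with probability $1-\epsilon$, and $-\Delta(1-\epsilon)/\epsilon$ otherwise. This is a clean law with mean zero, and it is also an $\epsilon$-contamination of the point mass at $\Delta$. The first description gives $v(0)\le2r_{\min}$ with probability at least $1-\delta$. Moreover, $v(\epsilon)\le V$ always. If a procedure satisfies \eqref{eq:adaptive} under both descriptions, then with positive probability
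\[
  (1-\hat x)V\le2Cr_{\min}\qquad\text{and}\qquad\hat x\Delta\le CV .
\]
Dividing by $V$ and $\Delta$ respectively and adding gives $C\ge\sqrt{\Delta/(8r_{\min})}=\sqrt{(\rho-1)/(8b)}$.
\end{example}

\subsection{A Single Confidence Level}

The guarantee \eqref{eq:old} uses predictions at one level only. Under this restriction, confidence and overhead can be traded against each other.

\begin{corollary}\label{cor:single}
Let Assumption~\ref{ass:cont} hold, with $H=\{\eta_0\}$ and $\eta_0=\delta/(m+1)$ for an integer $m\ge1$. Then
\[
  2\rho^{\theta_m}\le C^\star\le3\rho^{\theta_m},\qquad\theta_m:=\frac1{2-2^{1-m}} .
\]
\end{corollary}

\begin{proof}
At most $m$ anchors are allowed. Put $R_i=r(\kappa_i)$, so that $R_0=1$. By continuity of $r$,
\[
  C(\A)=\max_i\sqrt{(1+2R_i)(1+2R_i/R_{i-1})}\in[2G,3G],\qquad G:=\max_iR_i/\sqrt{R_{i-1}}\ge1 .
\]
Induction gives $R_i\le G^{2-2^{1-i}}$. The last radius equals $\rho$, so $G\ge\rho^{\theta_m}$. Equality holds for $R_i=\rho^{\theta_m(2-2^{1-i})}$.
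\end{proof}

The levels $\delta/2$, $\delta/3$ and $\delta/4$ thus cost overheads of order $\rho$, $\rho^{2/3}$ and $\rho^{4/7}$. Since $\theta_m=\frac12+\frac1{2(2^m-1)}$, an overhead $O(\sqrt\rho)$ is attainable if and only if $m\ge\log_2\log\rho-O(1)$ as $\rho\to\infty$. By comparison, a geometric grid of margins has order $\log\rho$ points.

\subsection{Convex Problems on a Grid}

We return to the setting of \eqref{eq:old}. For grid anchors, Theorem~\ref{thm:main}(iii) gives $1+\hat\alpha\le\sqrt{3(1+2\rho)}$ for every $J$ and every $X$. Convexity allows us to average oracle decisions, and we can determine the resulting constant.

\begin{theorem}\label{thm:convex}
Use grid anchors with $H=\{\delta/(J+1)\}$, and put
\[
  L(\rho):=\frac{1+\sqrt{1+2\rho}}2,\qquad\Lambda(\rho):=\frac1{\log(1+1/L(\rho))} .
\]
\begin{enumerate}[(i)]
\item If Assumption~\ref{ass:growth} holds, $X$ is convex and $f$ is convex in $x$, then for every realization
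\[
  1+\hat\alpha\le\min\{1+\alpha_{garo},\ \Lambda(\rho)\}.
\]
\item For every $C<\Lambda(\rho)$ there are a grid with margin ratio $\rho$ and a bilinear problem as in (i) for which no rule is $C$-adaptive. If $C<L(\rho)$, such a problem exists on every grid with margin ratio $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Since $L(\rho)<\Lambda(\rho)<L(\rho)+1/2$, the theorem also determines the minimax overhead of each individual grid up to an additive $1/2$.

\section{Solution Methods}

For computation we may replace $K$ by any finite subset $\{u_0<\dots<u_n\}$ containing $\kappa_{\min}$ and the anchors. Then \eqref{eq:agaro} has $n+1$ robust constraints, and Theorem~\ref{thm:main} holds at the first $u_j$ at or above the true hardness. Refining this subset costs no confidence.

The a priori bound can be attained without solving \eqref{eq:agaro}. By \eqref{eq:potential}, it suffices to return the oracle decision $x_t$ that minimizes $v(t)/h(t)$ among all $t$ with $Q_t\ne\emptyset$. This requires only standard robust problems and emptiness tests.

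Anchors for a finite $K$ can be found before seeing any data. Fix a target $C>1$ and define $F$ by \eqref{eq:F}. Give the arc $a\to b$, for $0\le a<b\le n$, the length $\min\{\eta\in H:\gamma(\eta,u_b)\le F(u_{a+1})\}$. Because $F$ is nondecreasing, anchors with $C(\A)\le C$ exist exactly when some path from $0$ to $n$ has length at most $\delta-\eta_0$. One can then bisect on $C$.

\section{Conclusion}

Anchoring improves the generalized Lepskii guarantee of \citet{kvp} for every downstream cost, and under a growth condition it gives an a priori bound. Optimizing the anchors yields the exact minimax overhead among deterministic rules based on the predictions.

These anchors are tuned to the worst downstream problem, and a particular problem may favor others. The comparison $\hat\alpha\le\alpha_{garo}$ is established only for grid anchors. For convex problems with a continuum of hardness values, the minimax overhead lies in $[(1+C^\star)/2,\,C^\star]$, and we leave its exact value open. We also leave open the exact constant for randomized rules.

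\appendix

\section{Supporting Results on Minimax Optimality}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c\in(C,C^\star)$, and then $\lambda>1$ with
\begin{equation}\label{eq:lambda}
  \lambda c<C^\star,\qquad\lambda C<c,\qquad(1+\lambda)(1+C)<2(1+c).
\end{equation}
Take the partition $u_0<\dots<u_n$ of Assumption~\ref{ass:cont}. Define the nondecreasing function $F$ by $\Phi(F(\kappa),\kappa)=c$. For $j=1,\dots,n$ put
\[
  I_j:=(u_{j-1},u_j],\qquad r_j:=r(u_{j-1}),\qquad F_j:=F(u_{j-1}).
\]
We say that $(\eta,\kappa)\in H\times K$ \emph{guards} $j$ if $\kappa>u_{j-1}$ and $\gamma(\eta,\kappa)\le F_j$.

\medskip\noindent\textbf{Step 1 (Shortest path duality).}
We construct $\pi_1,\dots,\pi_n\ge0$ with
\begin{equation}\label{eq:pi}
  \delta-\eta_0<\sum_{j=1}^n\pi_j\le1-\eta_0,\qquad
  \sum_{j:\ (\eta,\kappa)\text{ guards }j}\pi_j\le\eta\quad\forall(\eta,\kappa)\in H\times K .
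\end{equation}
For $1\le a\le b\le n$ let $\ell_{ab}:=\min\{\eta\in H:\gamma(\eta,u_b)\le\lambda F_a\}$, with $\min\emptyset=\infty$. The set is compact, because $H$ is closed and $\gamma$ is lower semicontinuous in $\eta$. Define
\[
  \tau_0:=0,\qquad\tau_b:=\min_{1\le a\le b}(\tau_{a-1}+\ell_{ab}).
\]
Since $\ell_{bb}\ge0$ and $\ell_{a,b-1}\le\ell_{ab}$ for $a<b$, we have $\tau_{b-1}\le\tau_b$.

Suppose that $\tau_n\le\delta-\eta_0$. Tracing back the minima gives anchors at partition points with $\gamma(\eta_i,\kappa_i)\le\lambda F(\kappa_{i-1})$. Thus $R(\kappa)\le\lambda F(\kappa)$ for all $\kappa>\kappa_{\min}$. As $\Phi(\lambda R,\kappa)\le\lambda\Phi(R,\kappa)$, these anchors satisfy $C(\A)\le\lambda c<C^\star$, a contradiction.

Now put $\bar\tau_j:=\min(\tau_j,1-\eta_0)$ and $\pi_j:=\bar\tau_j-\bar\tau_{j-1}$. The first part of \eqref{eq:pi} follows from $\tau_n>\delta-\eta_0$ and $\delta<1$. For the second part, suppose that $(\eta,\kappa)$ guards some index, and let $\kappa\in I_b$. Since $F_j$ is nondecreasing, the guarded indices form a set $\{a,\dots,b\}$. We have $\gamma(\eta,u_b)\le\lambda\gamma(\eta,\kappa)\le\lambda F_a$, so $\ell_{ab}\le\eta$. Hence $\tau_b\le\tau_{a-1}+\eta$, and $\pi_a+\dots+\pi_b=\bar\tau_b-\bar\tau_{a-1}\le\eta$.

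\medskip\noindent\textbf{Step 2 (The decision problem).}
Let $P=\R_+^{n+2}$, with unit vectors $e_0,\dots,e_{n+1}$. Put
\[
  W_j:=\frac{1+2F_j}c=\frac c{1+2F_j/r_j}\le c,\qquad
  f(x,p):=x_0p_0+\sum_{j=1}^n\frac{W_j}{r_j}x_jp_j+\frac1c\,x_{n+1}p_{n+1}.
\]
Assumption~\ref{ass:growth} holds by Example~\ref{ex:concave}. Consider the parameters
\[
  q:=(1,\ r_1+2F_1,\ \dots,\ r_n+2F_n,\ c^2),\qquad q^j:=q+2F_j(e_0-e_j),
\]
which satisfy $d(q,q^j)=2F_j$. At $q$, the decision $e_0$ costs $1$ and every other unit vector costs $c$. At $q^j$, the decision $e_0$ costs $cW_j$, the decision $e_j$ costs $W_j$, and the others cost $c\ge W_j$. For all $x$ in the simplex it follows that
\begin{equation}\label{eq:conflict}
  f(x,q)=x_0+c(1-x_0),\qquad f(x,q)+f(x,q^j)/W_j\ge1+c .
\end{equation}
Let $C'=C$ in case (i) and $C'=(1+C)/2$ in case (ii). Suppose that some rule is $C'$-adaptive.

\medskip\noindent\textbf{Step 3 (Misleading predictions).}
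For $u\in I_j$ define an array $\omega_u$ of predictions by the first applicable line of
\[
  \hat p(\eta,\kappa):=
  \begin{cases}
    q-e_0&\text{if }(\eta,\kappa)=(\eta_0,\kappa_{\min}),\\
    q^j-r_je_j&\text{if }(\eta,\kappa)=(\eta_0,u),\\
    q&\text{if }\kappa\le u_{j-1},\\
    q^j&\text{if $(\eta,\kappa)$ guards }j,\\
    (q+q^j)/2&\text{otherwise.}
  \end{cases}
\]
In the last line $\gamma(\eta,\kappa)>F_j$, so the ball contains both $q$ and $q^j$. The first two predictions vanish in coordinates $0$ and $j$, respectively. The decisions $e_0$ and $e_j$ therefore show that on $\omega_u$
\[
  v(\kappa_{\min})\le1,\qquad v(u)\le W_j\,r(u)/r_j\le\lambda W_j .
\]
Every ball with $\kappa\ge u$ contains $q^j$. Hence $p^\star=q^j$, together with the point mass at $\omega_u$, is a model of hardness $u$. As $\delta<1$, the decision $x$ returned on $\omega_u$ must satisfy $f(x,q^j)\le\lambda C'W_j$. By \eqref{eq:conflict},
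\[
  f(x,q)\ge1+c-\lambda C' .
\]
In case (i) the right side exceeds one by \eqref{eq:lambda}, so $x\ne e_0$ and $f(x,q)=c>C'$. In case (ii) it exceeds $C'$ by \eqref{eq:lambda}. In both cases, $f(x,q)>C'v(\kappa_{\min})$ on $\omega_u$.

Next, let $\omega_*$ be the array in which $\hat p(\eta_0,\kappa_{\min})=0$ and all other predictions equal $q$. There the decision $e_{n+1}$ gives $v(\kappa_{\min})\le1/c$. Every decision thus satisfies $f(x,q)\ge1>C'v(\kappa_{\min})$ on $\omega_*$.

\medskip\noindent\textbf{Step 4 (A model in which the rule fails).}
Let $p^\star=q$. With probability $\eta_0$ present $\omega_*$. With probability $\pi_j$ present $\omega_u$, where $u$ is uniform on $I_j$. With the remaining probability let all predictions equal $q$.

The ball $B_{\eta_0,\kappa_{\min}}$ can miss $q$ only on $\omega_*$, which has probability $\eta_0$. Any other ball $B_{\eta,\kappa}$ can miss $q$ only on an array $\omega_u$ for which either $u=\kappa$, or $u\in I_j$ and $(\eta,\kappa)$ guards $j$. The first event has probability zero, and the second has probability at most $\eta$ by \eqref{eq:pi}. We have therefore defined a model of hardness $\kappa_{\min}$. By Step 3, the rule fails in it with probability at least $\eta_0+\sum_j\pi_j>\delta$, a contradiction.

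The final assertion follows from (i) and Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Supporting Results on Convex Problems}\label{app:convex}

In this appendix, $1=r_0\le\dots\le r_J=\rho$ denote the margins on the grid. Put $k_{ts}:=1+2r_s/r_t$ for $t<s$, and $k_{ts}:=1$ for $t\ge s$. For a probability vector $z$ define
\[
  S(z):=\sum_{t=0}^J\frac{z_t}{(kz)_t}=\sum_{t=0}^J\frac{z_tr_t}{r_t+2Y_t},\qquad Y_t:=\sum_{s>t}z_sr_s .
\]

\begin{lemma}\label{lem:sum}
The infimum of $S(z)$ over all $J$, all such margins and all $z$ equals $1/\Lambda(\rho)$. For any fixed margins, some $z$ has $S(z)=1/L(\rho)$.
\end{lemma}

\begin{proof}
Let $M=\sum_tz_tr_t$. The intervals $[Y_t,Y_t+z_tr_t)$ partition $[0,M)$. Let $g(y)=1/r_t$ on interval $t$. Then $\int_0^Mg=1$, and since $y\mapsto1/(r_t+2y)$ is decreasing,
\[
  S(z)\ge\int_0^M\frac{g(y)}{1+2y\,g(y)}\,dy .
\]
Write $g=\theta+(1-\theta)/\rho$ with $\theta(y)\in[0,1]$. The integrand is concave in $g$, so it is at least
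\[
  \frac1{\rho+2y}+\theta(y)\Big(\frac1{1+2y}-\frac1{\rho+2y}\Big).
\]
Put $a:=\rho^{-1}\int_0^M(1-\theta)$. Then $\int_0^M\theta=1-a$, so $a\in[0,1]$ and $M=a\rho+1-a$. The coefficient of $\theta(y)$ is decreasing in $y$. For this value of $\int\theta$, the integral is therefore smallest when $\theta$ is the indicator of $[a\rho,M]$. This gives
\begin{equation}\label{eq:integrals}
  S(z)\ge\int_0^{a\rho}\frac{dy}{\rho+2y}+\int_{a\rho}^{M}\frac{dy}{1+2y}
  =\frac12\log\frac{(1+2a)(3+2(\rho-1)a)}{1+2\rho a}.
\end{equation}
With $w=1+2\rho a$, the argument of the logarithm equals
\[
  \frac{(\rho-1)^2+(1+2\rho)+(\rho-1)\big(w+(1+2\rho)/w\big)}{\rho^2}
  \ \ge\ \Big(\frac{\rho-1+\sqrt{1+2\rho}}\rho\Big)^2=\Big(1+\frac1{L(\rho)}\Big)^2 .
\]
Hence $S(z)\ge1/\Lambda(\rho)$. Equality holds in the last display for $w=\sqrt{1+2\rho}$, that is, for $a=a^\star:=1/(2L(\rho))$.

Conversely, take $n$ margins equal to $1$, each of weight $(1-a^\star)/n$, followed by $n$ margins equal to $\rho$, each of weight $a^\star/n$. Then $S(z)$ is a Riemann sum for the integrals in \eqref{eq:integrals}, and it tends to $1/\Lambda(\rho)$. By continuity the margins can also be taken distinct.

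Finally, for any margins, the choice $z_0=1-a^\star$ and $z_J=a^\star$ gives
\[
  S(z)=\frac{1-a^\star}{\sqrt{1+2\rho}}+a^\star=2a^\star=\frac1{L(\rho)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) By Theorem~\ref{thm:main}(ii), it suffices to show that $1+\hat\alpha\le\Lambda(\rho)$. Let $T=\{t:P_t\ne\emptyset\}$, which contains $J$, and let $x_t$ attain $v_t:=v(\kappa_t)$. For $s,t\in T$ and $p\in P_s$ we have
\begin{equation}\label{eq:kernel}
  f(x_t,p)\le k_{ts}v_t .
\end{equation}
Indeed, if $t\ge s$, then $p$ lies in ball $t$. If $t<s$, then balls $t$ and $s$ intersect, so $p$ is within $r_t+2r_s$ of the center of ball $t$, and Assumption~\ref{ass:growth} applies.

If $v_t=0$ for some $t\in T$, then \eqref{eq:kernel} gives $\hat\alpha=0$. Otherwise consider the matrix game on $T\times T$ in which the player choosing $t$ pays $k_{ts}v_t/v_s$. Let $G>0$ be its value. Averaging the $x_t$ with an optimal mixed strategy shows, by convexity and \eqref{eq:kernel}, that $1+\hat\alpha\le\max(1,G)$.

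By the minimax theorem for matrix games, there is a probability vector $y$ on $T$ with $\sum_sy_sk_{ts}v_t/v_s\ge G$ for all $t\in T$. Set $z_s=\mu y_s/v_s$ on $T$ and $z_s=0$ elsewhere, where $\mu>0$ makes $z$ a probability vector. Then $(kz)_t\ge\mu G/v_t$ on $T$, so $S(z)\le\sum_ty_t/G=1/G$. Lemma~\ref{lem:sum} gives $G\le\Lambda(\rho)$. Since $\Lambda(\rho)>1$, the claim follows.

(ii) Fix margins and a probability vector $z$. Let $X$ be the simplex, let $P=\R_+^{J+1}$ with the maximum norm, and put
\[
  f(x,p):=\sum_{t=0}^J\frac{x_tp_t}{r_t\,(kz)_t}.
\]
Let prediction $i$ have coordinate $i$ equal to zero and each coordinate $t\ne i$ equal to $r_t+r_i$. The decision $e_i$ shows that $v_i\le1/(kz)_i$.

Define $q^s\in P$ by $q^s_t:=r_tk_{ts}$. For $i\ge s$ we have $q^s_i=r_i$, and $q^s_t\in[r_t,r_t+2r_i]$ for all $t\ne i$. Thus $q^s$ lies in every ball $i\ge s$. With these deterministic predictions, $p^\star=q^s$ is a model of hardness $\kappa_s$. A $C$-adaptive rule must therefore return a single $x$ with $f(x,q^s)\le C/(kz)_s$ for all $s$. Averaging with the weights $z_s$ gives
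\[
  1=\sum_tx_t\frac{(kz)_t}{(kz)_t}=\sum_sz_sf(x,q^s)\le C\,S(z).
\]
Both claims now follow from Lemma~\ref{lem:sum}.
\end{proof}

\end{document}
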